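# How Fast Can Self-Graded Weighted Majority Find Perfect Experts among Random Guessers?

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Guo, Li and Wei propose to answer a series of questions without ground truth by ranking them by consensus, deciding each by weighted majority, and reweighting voters according to whether they agreed with the decision. We determine how far this scheme can be improved by changing its update rule. There are $m$ binary questions, $s$ perfect experts and $n-s$ random guessers, where $n,m\to\infty$ and both $s$ and $K=n/s^2$ are at least $\log^3(mn)$. Call a one-pass rule *local* if each voter's weight depends only on her own agreement record and on the consensus values. We prove that some local rule answers almost all questions correctly if and only if $m/K\to\infty$. In that case, the least number of mistakes achievable with high probability is

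$$(1+o(1))\,\frac{K}{2}\cdot\frac{\log\log(m/K)}{\log(m/K)}.$$

The lower bound allows arbitrary real weights and any order chosen from the consensus values. It is attained by consensus ranking together with a staged cutoff rule that knows $s$.

## 2 Introduction

Guo, Li and Wei [1] seek an aggregation method that can be explained to its participants. Their algorithm takes the questions from most to least consensus and grades each voter against the weighted majority. For perfect experts among random guessers, they show that halving the weight of each dissenter succeeds as $m\to\infty$ with the electorate fixed. Their argument uses nearly unanimous questions, which appear only when $m$ is exponential in the number of guessers. They also experiment with two other update rules, which raises the question:

*How well can the best possible update rule do, and how much does ranking by consensus help it?*

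We answer this for local rules, a class that contains all three update rules of [1]. Put $K=n/s^2$ and $\Lambda=\log(m/K)$, and assume $n,m\to\infty$ with $\min\{s,K\}\ge\log^3(mn)$.

- If $m=o(K)$, every local rule has asymptotically the accuracy of a coin toss. If $m=O(K)$, no local rule has accuracy tending to one.
- If $m/K\to\infty$, the optimal number of mistakes is $(1+o(1))K\log\Lambda/(2\Lambda)$.
- If the order of the questions is fixed in advance and $m\ge K$, order $K$ mistakes are unavoidable. Ranking therefore gains a factor of order at least $\Lambda/\log\Lambda$.

For example, with $s\sim n^{1/4}$ and $m=n$, the best local rule makes $(1+o(1))\sqrt n\log\log n/\log n$ mistakes. A rule that may compare two voters' records makes only $O(\log n)$. The bound thus measures the cost of grading each voter separately.

The main difficulty is feedback. The guessers help to determine the answers against which they are graded, so their records are dependent, and the weights may be any function of these records. We show that records which have carried little influence stay almost as common among the guessers as under independent coin tosses. The guessers holding these records supply enough noise to hide the experts.

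## 3 Related Work

The closest work is [1], from which we take the model and the form of the algorithm. The model is a special case of that of Dawid and Skene [2]. Gao and Zhou [3] show that, with $\lceil n^\delta\rceil$ perfect experts among guessers, simple majority is consistent exactly when $\delta>1/2$. Our results concern the range where it fails. Karger, Oh and Shah [4], Gao and Zhou [3], and Gao, Lu and Zhou [5] prove minimax lower bounds for crowdsourcing. Such bounds apply to all estimators, so they cannot detect the obstruction studied here. Li and Yu [6] study a weighted majority vote that is iterated over the whole data set. In the weighted majority algorithm of Littlestone and Warmuth [7], the truth is revealed after each round.

The scale $n/s^2$ is known from the needle problem, in which one detects an element repeated about $s$ times in a random stream of length $n$. Improving on Lovett and Zhang [8], Braverman et al. [9] show that passes times memory must be $\Omega(n/s^2)$. The experts' common record plays the part of the needle. Those are order-of-magnitude bounds on memory, and they give neither the effect of consensus ranking nor a leading constant. We do not use them.

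Several of our tools are borrowed. Charging influence against a budget under a null distribution follows the spirit of the hybrid argument of Bennett et al. [10]. Staged elimination is standard in bandit problems [11]. We also use the Erdős–Rényi integral for sampling without replacement [12], Esseen's concentration inequality [13], and negative association [14].

## 4 Model

- There are $n$ voters and $m$ questions. Question $t$ has a true answer $y_t\in\{\pm1\}$.
- There are $s$ *experts*, who always vote correctly. The index $0$ stands for any one of them.
- There are $g=n-s$ *guessers*, indexed by $1,\dots,g$. Their votes $x_{it}$ are independent fair signs.
- The *margin* $\Delta_t$ is the absolute value of the sum of all $n$ votes on question $t$. The consensus of [1] equals $(n+\Delta_t)/2$. We write $z_t=\Delta_t/\sqrt n$.

Logarithms are natural unless a base is shown. Throughout, $n,m\to\infty$ and

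$$\min\{s,K\}\ge\log^3(mn),\qquad K=n/s^2. \tag{A}$$

Put $\Lambda=\log(m/K)$ and $Z=1+\sqrt{2\log(mn)}$. Assumption (A) gives

$$s/Z^2\ge c\log^2 n,\qquad Z^2=o(K),\qquad Z=O(n^{1/18}).$$

Here and below, $c$ and $C$ are positive absolute constants that may change from line to line. "With high probability" (whp) means with probability $1-o(1)$. We write $R_k$ for a sum of $k$ independent fair signs, and set $\operatorname{sgn}0=0$.

## 5 The Algorithms

A **local rule** may know $n$, $s$ and $m$. It proceeds as follows.

1. After seeing all the margins, choose an order of the questions and functions $w_t:\{\pm1\}^{t-1}\to\mathbb R$. These choices may be randomized. Number the questions in the chosen order.
2. In round $t$, give voter $i$ the weight $w_t(h_i^{t-1})$, where $h_i^{t-1}=(a_{i1},\dots,a_{i,t-1})$ is her *record*.
3. Output the sign $\omega_t$ of the weighted sum of all $n$ votes, breaking a tie by a fair coin. This answer is final.
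4. Append $a_{it}=\omega_tx_{it}$ to the record of voter $i$.

Round $t$ is a mistake exactly when $a_{0t}=-1$. A sequence of rules *converges* if its fraction of mistakes tends to zero in probability.

The penalization, 1/2-penalization and beta-binomial rules of [1] are local. The optional percentile cutoff of [1] compares voters with one another, and our lower bound does not cover it. The following rule adapts that idea by fixing the pass marks in advance, which makes it local.

The **staged cutoff rule** is defined for $m/K\to\infty$ and a fixed $\varepsilon\in(0,1)$. It ranks the questions by decreasing margin, breaking ties by index. All voters start with weight 1. Stage $k$ lasts $T_k$ rounds. A voter whose sum of $a_{it}$ over that stage is below $\theta_k$ gets weight 0 from then on. For stage 0, take

$$T_0=\left\lceil(1+3\varepsilon)\frac{K\log\Lambda}{\Lambda}\right\rceil,\qquad \theta_0=\sqrt{2(1+2\varepsilon)T_0\log\Lambda}.$$

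Let $n_k=4^{1-k}n/\Lambda^{1+\varepsilon}$. There is a further stage for each $k\ge1$ with $n_k\ge s$, given by

$$b_k=c_0\min\left\{1,\frac{s}{\sqrt{n_k}}\right\},\qquad T_k=\left\lceil\frac{64(k+\log\Lambda)}{b_k^2}\right\rceil,\qquad\theta_k=\frac{b_kT_k}{2}.$$

Here $c_0$ is the absolute constant of Lemma 8. After the last stage the weights stay fixed.

## 6 Theoretical Analysis

The proofs of the lemmas and theorems are in the appendix.

Negating all votes on a question, together with its truth and its tie-breaking coin, changes no record. We therefore orient each question so that its votes sum to $+\Delta_t$, using a fair coin if $\Delta_t=0$. Given the margins, the oriented questions are independent, and

$$P(y_t=\pm1)\ \propto\ P(R_g=\Delta_t\mp s).$$

Given also $y_t$, the guessers' votes are uniform among sign vectors with sum $\Delta_t-sy_t$. Let $\beta_t=E[y_t\mid\Delta_t]$.

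**Lemma 1.**

*(a) Whp $z_t\le Z$ for all $t$. Before any reordering, $Ez_t^2\le2$.*

*(b) Suppose $T\to\infty$ and $m/T\to\infty$. In the order of decreasing margin, whp both $z_T^2$ and $T^{-1}\sum_{t\le T}z_t^2$ equal $(2+o(1))\log(m/T)$.*

*(c) Uniformly for $z_t\le Z$, we have $\beta_t=(1+o(1))z_t/\sqrt K$, and every guesser satisfies $|E[x_{it}\mid \Delta_t,y_t]|\le2Z/\sqrt n$.*

In Lemmas 3–6 and 8 we condition on the margins and on the choices in step 1, and we assume that all $z_t\le Z$.

### 6.1 Influence on a Single Question

The squared influences of the voters in a weighted majority sum to at most one. We need a version of this fact that depends only on the distribution of the weights.

**Lemma 2.** *Let $W,W'$ be independent with the same finitely supported law, and let $\psi(\xi)=1-|Ee^{\mathrm i\xi W}|$. For each $\lambda>0$ there is a nondecreasing $q:[0,\infty)\to[0,1]$ such that*

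$$\int_0^1e^{-\lambda\psi(\xi/r)}\,d\xi\le4q(r)\quad(r>0),\qquad E\,q(|W-W'|)^2\le\frac2\lambda.$$

Now consider one round and drop the index $t$. Let each expert have weight $w_0$, and let the guessers have weights $w_1,\dots,w_g$. Define

$$\Psi(\xi)=\min_\theta\sum_{j=1}^g\bigl(1-\cos(\xi w_j-\theta)\bigr)=g-\Bigl|\sum_{j=1}^ge^{\mathrm i\xi w_j}\Bigr|.$$

Define a nondecreasing function $Q$ by $Q(0)=0$ and

$$Q(r)=\inf_{r'\ge r}\int_0^1e^{-\Psi(\xi/r')/9}\,d\xi\qquad(r>0).$$

**Lemma 3.** *Let $\kappa$ be a median of $w_1,\dots,w_g$. Then*

$$|Ea_0|\le\beta+CQ(s|w_0-\kappa|)+\frac{C}{\sqrt K},\qquad |Ea_i|\le CQ(|w_i-\kappa|)+\frac{CZ}{\sqrt n}\quad(i\ge1).$$

### 6.2 A Lower Bound for Every Local Rule

Fix $T\le\min\{m,c_1K\}$, where $c_1$ is a small absolute constant. Let $\mu$ be the uniform measure on $\{\pm1\}^T$. We identify a set or function that depends only on an initial segment of the coordinates with the corresponding object on shorter records.

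We define *charges* $\sigma_t$ and sets $G_t$ of records whose total charge is small. Both are deterministic and depend only on the first $t-1$ coordinates. Start with $G_0=\{\pm1\}^T$. Given $G_{t-1}$, proceed as follows.

1. Let $W_t=w_t(h)$ with $h\sim\mu(\cdot\mid G_{t-1})$, and let $\psi_t(\xi)=1-|Ee^{\mathrm i\xi W_t}|$. Let $q_t$ and $q_t'$ be given by Lemma 2 with $\lambda=K/18$ and $\lambda=sK/18$, respectively.
2. Let $\kappa_t^-$ and $\kappa_t^+$ be lower and upper quartiles of $W_t$. On $G_{t-1}$ put $r_t=\max\{\kappa_t^+-w_t,\ w_t-\kappa_t^-\}$.
3. Round $r_t$ up to the nearest of its quantiles of orders $1/n,2/n,\dots,1$ under $\mu(\cdot\mid G_{t-1})$. The result $\bar r_t$ takes at most $n$ values.
4. Put
$$\sigma_t=\sqrt{q_t(\bar r_t)^2+s\,q_t'(\bar r_t)^2},\qquad G_t=\Bigl\{h\in G_{t-1}:\sum_{u\le t}\sigma_u(h)^2\le1\Bigr\}.$$

Let $\mathcal F_t$ be the history of the first $t$ rounds. Call round $t$ *regular* if the guessers' actual weights satisfy the following two conditions, which are determined by $\mathcal F_{t-1}$.

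- **(R1)** Every median of these weights lies in $[\kappa_t^-,\kappa_t^+]$.
- **(R2)** For each positive value $r$ of $\bar r_t$, we have $\Psi(\xi/r)\ge\frac n2\psi_t(\xi/r)-s$ for all $\xi\in[0,1]$ outside a set of measure at most $1/n$.

**Lemma 4.** *For $t\le T$ we have $\mu(G_t^c)\le Ct/K\le0.01$. In a regular round $t$, voters whose current record $h$ lies in $G_t$ satisfy*

$$|E[a_{0t}\mid\mathcal F_{t-1}]|\le\beta_t+C\sigma_t(h)+C/\sqrt K\qquad\text{(experts)},\tag{1}$$

$$|E[a_{it}\mid\mathcal F_{t-1}]|\le C\sigma_t(h)/\sqrt s+CZ/\sqrt n\qquad\text{(guessers)}.\tag{2}$$

The next lemma controls the feedback. Regular rounds keep the guessers in $G_t$ nearly unbiased, and this makes the next round regular.

**Lemma 5.** *Whp, uniformly over local rules, rounds $1,\dots,T$ are all regular.*

It remains to bound the chance that the experts' record leaves $G_T$.

**Lemma 6.** *Let $B=K^{-1}\sum_{t\le T}z_t^2$ and $A\ge1$. With probability at least*

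$$1-\frac2{A^2}-\frac{CT}{K}\exp\Bigl(\bigl(\tfrac12+o(1)\bigr)B+CA(1+\sqrt B)\Bigr)-o(1),$$

*the number of mistakes in the first $T$ rounds is within $C(A+\sqrt B)\sqrt T$ of $T/2$.*

This explains the constant in our result. A rule can give substantial influence to only a fraction of order $T/K$ of all records. Ranking raises the experts' chance of holding such a record by a factor of at most about $e^{B/2}\approx e^{\Lambda T/K}$. The product reaches one at $T\approx K\log\Lambda/\Lambda$.

**Theorem 7.** *Assume (A), and consider any sequence of local rules.*

*(a) If $m=o(K)$, the fraction of mistakes tends to $1/2$ in probability.*

*(b) Suppose that $m=O(K)$, or that the order of the questions is fixed in advance. For every $\varepsilon>0$ there is $\eta>0$ such that, for large $n$, there are at least $\eta\min\{m,K\}$ mistakes with probability at least $1-\varepsilon$.*

*(c) If $m/K\to\infty$, then for every fixed $\varepsilon\in(0,1)$, whp there are at least $(1-\varepsilon)\dfrac{K\log\Lambda}{2\Lambda}$ mistakes.*

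Locality is essential. Use simple majority for $\lceil3\log_2n\rceil$ rounds, and then keep only the voters whose record is shared by someone else. By Lemma 1(c) and the negative correlation of the guessers' votes given $y_t$, two voters who are not both experts agree in a round with probability at most $1/2+o(1)$. A union bound shows that whp exactly the experts remain, so there are no further mistakes.

### 6.3 Convergence of the Staged Cutoff Rule

Stage 0 uses the high-consensus questions to shrink the electorate by slightly more than a factor $\Lambda$. The experts then have enough influence to finish in a negligible number of rounds.

**Lemma 8.** *There is an absolute constant $c_0>0$ with the following property. Suppose $1\le z\le Z$, $v\ge1$ and $vz^2=o(n)$. Let the experts and $u\le v$ guessers have weight 1, and let all other voters have weight 0. Then, for large $n$,*

$$Ea_0\ge c_0\min\{1,s/\sqrt v\},$$

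*and each of these $u$ guessers has $Ea_i\le u^{-1/2}+2Z/\sqrt n$.*

**Theorem 9.** *Assume (A) and $m/K\to\infty$. Whp the staged cutoff rule makes at most $(1+4\varepsilon)\dfrac{K\log\Lambda}{2\Lambda}$ mistakes.*

Since $\varepsilon$ is arbitrary, Theorems 7 and 9 give the main result.

**Corollary 10.** *Under (A), a convergent sequence of local rules exists if and only if $m/K\to\infty$. In that case the least number of mistakes achievable whp by local rules is $(1+o(1))K\log\Lambda/(2\Lambda)$.*

## 7 Conclusion

Under (A), a suitable update rule makes the algorithm of [1] converge as soon as the number of questions is much larger than $n/s^2$, and no local rule converges sooner. Among orders chosen from the consensus values, the ranking proposed in [1] is asymptotically optimal. The optimum needs only the weights 0 and 1.

Our results are asymptotic, and we report no experiments. We leave open the optimum for unknown $s$, for a bounded number of experts, for imperfect experts, and for rules that use empirical percentiles.

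## 9 Appendix

Besides the Hoeffding and Azuma inequalities, we use three standard facts.

- **Local limit theorem.** Uniformly for $x\equiv k\pmod2$ with $|x|\le k^{3/5}$,
$$P(R_k=x)=(1+o(1))\sqrt{2/(\pi k)}\,e^{-x^2/(2k)}.$$
- **Esseen's inequality [13].** A real random variable $X$ lies in a given closed interval of length $r>0$ with probability at most $C\int_0^1|Ee^{\mathrm i\xi X/r}|\,d\xi$.
- **Concentration at a fixed sum.** If $x$ is uniform among sign vectors with a given sum, then $\sum d_ix_i$ deviates from its mean by more than $r$ with probability at most $4e^{-cr^2/\|d\|_2^2}$. Indeed, the coordinates are negatively associated [14], so Hoeffding's bound applies separately to the positive and the negative coefficients.

### 9.1 Proof of Lemma 1

*Proof.* (a) Before reordering, $z$ has the law of $|s+R_g|/\sqrt n$, and $s\le\sqrt n$. Hence $Ez^2\le2$ and $P(z>1+x)\le2e^{-x^2/2}$ for $x\ge0$. A union bound gives $P(\max_t z_t>Z)\le2/n$.

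(b) Put $x=1+\sqrt{2\log(m/T)}$. Integrating the tail bound gives $E(z^2-x^2)_+\le CT/m$. Also,

$$\sum_{t\le T}z_t^2\le Tx^2+\sum_{t\le m}(z_t^2-x^2)_+.$$

Markov's inequality gives the upper bound on the average, and hence on $z_T^2$.

For the lower bound, fix $\gamma\in(0,1)$ and put $x=\sqrt{2(1-\gamma)\log(m/T)}$. The local limit theorem gives

$$P(z\ge x)\ge ce^{-(x+1)^2/2}=(T/m)^{1-\gamma+o(1)}.$$

The number of questions with $z\ge x$ is therefore binomial with mean much larger than $T$. So whp $z_T\ge x$.

(c) Let $e$ range over the symmetric set $\{-s+1,-s+3,\dots,s-1\}$. Taking ratios of consecutive binomial coefficients gives

$$\frac{1+\beta}{1-\beta}=\prod_e\frac{g+1+\Delta+e}{g+1-\Delta-e}=\prod_e\frac{g+1+e+\Delta}{g+1+e-\Delta}=\exp\Bigl((2+o(1))\frac{s\Delta}{n}\Bigr).$$

Since $s\Delta/n=z/\sqrt K=o(1)$, the first claim follows. For the second, $|\Delta-sy|/g\le2Z/\sqrt n$. □

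### 9.2 Proof of Lemma 2

*Proof.* Let $V=W-W'$. Let $Y=\sum_lV_l$ be the sum of a Poisson$(\lambda/2)$ number of independent copies of $V$. Its characteristic function is

$$\phi(\xi)=\exp\Bigl(-\tfrac\lambda2\bigl(1-|Ee^{\mathrm i\xi W}|^2\bigr)\Bigr)\ge e^{-\lambda\psi(\xi)}.$$

Put $q(r)=E\operatorname{sgn}(Y+r)$. Since $Y$ is symmetric, $q$ is odd and nondecreasing. For $r>0$,

$$q(r)=P(-r<Y\le r)\ge E\Bigl(1-\frac{|Y|}r\Bigr)_+=\int_{\mathbb R}\frac{1-\cos\xi}{\pi\xi^2}\,\phi(\xi/r)\,d\xi\ge\frac14\int_0^1\phi(\xi/r)\,d\xi.$$

This proves the first inequality.

For the second, put $D=\frac\lambda2Eq(V)^2$. Since $Eq(V)=0$, we have $E(\sum_lq(V_l))^2=D$. Size-biasing the Poisson count gives, with $V$ independent of $Y$,

$$E\Bigl[\operatorname{sgn}(Y)\sum_lq(V_l)\Bigr]=\frac\lambda2E[\operatorname{sgn}(Y+V)\,q(V)]=D.$$

Cauchy–Schwarz gives $D\le\sqrt D$, so $D\le1$. □

### 9.3 Proof of Lemma 3

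*Proof.* **Step 1: anti-concentration.** Let $I$ contain all but at most two guessers. Let $J$ be a uniform $k$-subset of $I$, where $p=k/|I|\in[1/3,2/3]$. Conditioning independent Bernoulli$(p)$ variables on their sum, as in [12], gives

$$Ee^{\mathrm i\xi\sum_{j\in J}w_j}=\frac{1}{2\pi P(\mathrm{Bin}(|I|,p)=k)}\int_{-\pi}^{\pi}e^{\mathrm ik\theta}\prod_{j\in I}\bigl(1-p+pe^{\mathrm i(\xi w_j-\theta)}\bigr)\,d\theta.$$

We have $|1-p+pe^{\mathrm i\alpha}|\le e^{-p(1-p)(1-\cos\alpha)}$ and $p(1-p)\ge2/9$.

Write $\sum_{j=1}^ge^{\mathrm i\xi w_j}=g\rho e^{\mathrm i\theta_0}$ with $0\le\rho\le1$. The quantity $1-\rho\cos\alpha$ is at least $1-\rho$ and at least $(1-\cos\alpha)/2$. Averaging these two bounds,

$$\sum_{j\in I}\bigl(1-\cos(\xi w_j-\theta)\bigr)\ge\frac{\Psi(\xi)}2+\frac g4\bigl(1-\cos(\theta-\theta_0)\bigr)-4.$$

The integral thus has modulus at most $Cg^{-1/2}e^{-\Psi(\xi)/9}$, while the binomial probability is at least $cg^{-1/2}$. By Esseen's inequality, $\sum_{j\in J}w_j$ lies in any closed interval of length $r>0$ with probability at most $CQ(r)$.

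Put $v_j=w_j-\kappa$. Let $F_k^I(\theta)=E\operatorname{sgn}(\theta+\sum_{j\in I}v_jx_j)$, where $x_j=1$ on $J$ and $x_j=-1$ on $I\setminus J$. The bound just proved gives

$$|F_k^I(\theta+r)-F_k^I(\theta-r)|\le CQ(|r|)\qquad(\theta,r\in\mathbb R).\tag{3}$$

**Step 2: changing $k$.** Apply Lemma 2 to the empirical law of $w_1,\dots,w_g$ with $\lambda=g/9$, so that $Q\le4q$. For each $j$, at least half of the indices $j'$ satisfy $|w_j-w_{j'}|\ge|v_j|$. Hence

$$\frac1g\sum_{j=1}^gQ(|v_j|)\le8\,Eq(|W-W'|)\le\frac C{\sqrt n}.$$

Suppose $I$ omits at most one guesser and $k=(1/2+o(1))g$. Couple a uniform $k$-subset with a uniform $(k+1)$-subset by adding one element. By (3),

$$|F_{k+1}^I(\theta)-F_k^I(\theta)|\le\frac1{|I|}\sum_{j\in I}\bigl|F_k^{I\setminus j}(\theta+v_j)-F_k^{I\setminus j}(\theta-v_j)\bigr|\le\frac C{\sqrt n}.\tag{4}$$

**Step 3: the biases.** Any two random signs $\omega,x$ satisfy

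$$|E\omega x|\le|Ex|+\tfrac12\bigl|E[\omega\mid x=1]-E[\omega\mid x=-1]\bigr|.\tag{5}$$

The weighted sum of the votes is $\kappa\Delta+sv_0y+\sum_{j\ge1}v_jx_j$. With $I$ the set of all guessers and $k=(g+\Delta-s)/2$,

$$E[\omega\mid y=1]=F_k^I(\kappa\Delta+sv_0),\qquad E[\omega\mid y=-1]=F_{k+s}^I(\kappa\Delta-sv_0).$$

Use (5), then (3) once and (4) $s$ times. Since $s/\sqrt n=1/\sqrt K$, this gives the bound for the experts.

For guesser $i$, condition on $y$. Let $k$ be the number of guessers voting $+1$, let $I$ omit $i$, and put $\theta=\kappa\Delta+sv_0y$. The means of $\omega$ given $x_i=1$ and $x_i=-1$ are $F_{k-1}^I(\theta+v_i)$ and $F_k^I(\theta-v_i)$. Now apply (3), (4), (5) and Lemma 1(c), and average over $y$. □

### 9.4 Proof of Lemma 4

*Proof.* We argue by induction on $t$, which also shows that the conditional measures in the construction exist.

For each $h\in G_{t-1}$, the definition of quartiles gives $P(|w_t(h)-W_t|\ge r_t(h))\ge1/4$. So each of the two functions $q$ from Lemma 2 satisfies $E_\mu[q(r_t)^2\mid G_{t-1}]\le8/\lambda$, with its own $\lambda$.

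Rounding up to the quantiles raises the mean of a nondecreasing $[0,1]$-valued function by at most $1/n$. This is the comparison of a monotone integral with its right Riemann sum. Therefore

$$E_\mu[\sigma_t^2\mathbf 1_{G_{t-1}}]\le\frac{288}K+\frac{1+s}n\le\frac CK.$$

Outside $G_t$ we have $\sum_{u\le t}\sigma_u^2\mathbf 1_{G_{u-1}}>1$. Markov's inequality gives $\mu(G_t^c)\le Ct/K$, which is at most $0.01$ when $c_1$ is small.

Now let round $t$ be regular, and put $r=\bar r_t(h)$. By (R1), $|w_t(h)-\kappa|\le r$. If $r=0$, Lemma 3 gives the result directly.

Suppose $r>0$. Using $\Psi\ge\Psi/s$, then (R2) and Lemma 2,

$$Q(r)\le\int_0^1e^{-\Psi(\xi/r)/(9s)}\,d\xi\le\frac1n+5q_t'(r).$$

The inequality $1-\cos(s\alpha)\le s^2(1-\cos\alpha)$ gives $\Psi(\xi/s)\ge\Psi(\xi)/s^2$. So, in the same way,

$$Q(sr)\le\int_0^1e^{-\Psi(\xi/r)/(9s^2)}\,d\xi\le\frac1n+5q_t(r).$$

Since $q_t(r)\le\sigma_t(h)$ and $q_t'(r)\le\sigma_t(h)/\sqrt s$, Lemma 3 yields (1) and (2). □

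### 9.5 Proof of Lemma 5

*Proof.* Let $\mathcal E_t$ be the event that rounds $1,\dots,t$ are regular. We first show that for $0\le t<T$ and every fixed $f:\{\pm1\}^t\to[0,1]$ vanishing outside $G_t$,

$$P\Bigl(\mathcal E_t\ \text{ and }\ \sum_{i=1}^gf(h_i^t)<0.9\,nE_\mu f-\frac s8\Bigr)\le e^{-cs/Z^2}.\tag{6}$$

**Step 1: the worst-case drift.** Let $\delta_u(h)$ be the right side of (2) for $h\in G_u$, and let it be zero elsewhere. Along every record,

$$\sum_{u\le T}\delta_u^2\le C/s+CTZ^2/n\le C/s.$$

In particular $\delta_u\le1/2$ for large $n$.

Define functions $f_u$ backward from $f_t=f$. If $f_u(h,a)=\bar f_u(h)+d_u(h)a$ for $h\in\{\pm1\}^{u-1}$ and $a=\pm1$, put

$$f_{u-1}(h)=\bar f_u(h)-\delta_u(h)|d_u(h)|.$$

This is a convex combination of $f_u(h,1)$ and $f_u(h,-1)$. Thus $0\le f_u\le1$, and both $f_u$ and $d_u$ vanish outside $G_u$.

Unwinding the recursion gives $f_0=E_\mu[fL]$, where $L=\prod_{u\le t}(1+\epsilon_ua_u)$ and $\epsilon_u=-\delta_u\operatorname{sgn}d_u$. We have $\log L\ge\sum_u\epsilon_ua_u-C/s$. Under $\mu$, the sum is a martingale with $\sum_u\epsilon_u^2\le C/s$ on every path. The usual exponential martingale bound gives $\mu(L<0.99)\le e^{-cs}$. Hence

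$$f_0\ge0.99E_\mu f-e^{-cs}.\tag{7}$$

**Step 2: concentration.** Let $\chi(x)=x+x^2/20$ and $\Phi_u=\sum_{i=1}^g\chi(f_u(h_i^u))$. Condition on $\mathcal F_{u-1}$, and suppose that round $u$ is regular. Write

$$d_i=d_u(h_i^{u-1}),\qquad \chi_i'=\chi'(f_{u-1}(h_i^{u-1}))\in[1,1.1].$$

The increment $f_u(h_i^u)-f_{u-1}(h_i^{u-1})$ equals

$$D_i=d_ia_{iu}+\delta_u(h_i^{u-1})|d_i|.$$

We have $ED_i\ge0$, by (2) if the record is in $G_u$, and because $d_i=0$ otherwise. Also $|D_i|\ge|d_i|/2$. Therefore

$$\Phi_u-\Phi_{u-1}\ge X+\frac{\|d\|_2^2}{80},\qquad X=\sum_i\chi_i'D_i,\qquad EX\ge0.$$

Up to an additive constant, $X$ equals $\omega_uU$, where $U=\sum_i\chi_i'd_ix_{iu}$. Given $y_u$, Lemma 1(c) and Cauchy–Schwarz bound the mean of $U$ in absolute value by $3Z\|d\|_2$. By concentration at a fixed sum, $|\omega_uU|=|U|$ has a sub-Gaussian tail at scale $CZ\|d\|_2$. The same then holds for $X-EX$. Consequently, for $\gamma>0$,

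$$E\bigl[e^{-\gamma(\Phi_u-\Phi_{u-1})}\mid\mathcal F_{u-1}\bigr]\le\exp\Bigl(\bigl(C\gamma^2Z^2-\gamma/80\bigr)\|d\|_2^2\Bigr).$$

For $\gamma=c/Z^2$ the right side is at most one. Since $\mathcal E_u\in\mathcal F_{u-1}$, the process $\mathbf 1_{\mathcal E_u}e^{-\gamma\Phi_u}$ is a supermartingale. So

$$P(\mathcal E_t\text{ and }\Phi_t\le\Phi_0-s/10)\le e^{-cs/Z^2}.$$

We have $\Phi_t\le1.05\sum_if(h_i^t)$, $\Phi_0\ge gf_0$ and $g/n\to1$. Together with (7), this proves (6).

**Step 3: the next round is regular.** All exceptional events below are intersected with $\mathcal E_t$.

Apply (6) to the indicators of $G_t\cap\{w_{t+1}\le\kappa_{t+1}^+\}$ and $G_t\cap\{w_{t+1}\ge\kappa_{t+1}^-\}$. Each set has measure at least $0.99\cdot0.75$. So, except with probability $2e^{-cs/Z^2}$, each contains the records of more than $g/2$ guessers. This gives (R1).

Next fix $\xi\in\mathbb R$. For each of $n$ equally spaced angles $\theta$, apply (6) to

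$$f=\tfrac12\mathbf 1_{G_t}\bigl(1-\cos(\xi w_{t+1}-\theta)\bigr),$$

which has $E_\mu f\ge0.99\,\psi_{t+1}(\xi)/2$. The sum defining $\Psi$ is $g$-Lipschitz in $\theta$. So, except with probability $ne^{-cs/Z^2}$,

$$\Psi(\xi)\ge0.89\,n\psi_{t+1}(\xi)-\frac s4-\pi\ge\frac n2\psi_{t+1}(\xi)-s.$$

By Fubini's theorem and Markov's inequality, (R2) fails for a given $r$ with probability at most $n^2e^{-cs/Z^2}$. There are at most $n$ values of $r$ and at most $n$ rounds. Hence $P(\mathcal E_T^c)\le Cn^4e^{-cs/Z^2}$, which is $o(1)$ by (A). □

### 9.6 Proof of Lemma 6

*Proof.* Write $a_t=a_{0t}$, $e_t=E[a_t\mid\mathcal F_{t-1}]$ and $L_t=\prod_{u\le t}(1+e_ua_u)$. Let $\tau$ be the largest $t\in\{0,\dots,T\}$ such that $\mathcal E_t$ holds and the experts' record lies in $G_t$. Then $\{\tau\ge t\}\in\mathcal F_{t-1}$.

By (1), for $t\le\tau$ the quantity $|e_t|$ exceeds $\beta_t$ by at most a term whose squares sum to at most $C$. By Lemma 1(c), $\sum_{t\le T}\beta_t^2=(1+o(1))B$ and $\max_t\beta_t=o(1)$. Hence

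$$\sum_{t\le\tau}e_t^2\le\bigl((1+o(1))\sqrt B+C\bigr)^2,\qquad\sum_{t\le\tau}|e_t|^3\le o(1)B+C.\tag{8}$$

The inequality $\log(1+x)\le x-x^2/2+|x|^3/3$ gives

$$\log L_\tau\le\sum_{t\le\tau}e_t(a_t-e_t)+\frac12\sum_{t\le\tau}e_t^2+\frac13\sum_{t\le\tau}|e_t|^3.$$

The first sum is a stopped martingale with second moment at most $C(1+B)$. By Chebyshev's inequality, with probability at least $1-A^{-2}$,

$$\log L_\tau\le\ell:=\bigl(\tfrac12+o(1)\bigr)B+CA(1+\sqrt B).$$

For any fixed $h\in\{\pm1\}^t$, successive conditioning gives $E[\mathbf 1\{h_0^t=h\}/L_t]\le2^{-t}$. Thus

$$P(h_0^t=h,\ L_t\le e^\ell)\le e^\ell2^{-t}.$$

If $\mathcal E_T$ holds and $\tau=t<T$, then $h_0^t\in G_t\setminus G_{t+1}$. Summing over these records and over $t$, and using Lemma 4,

$$P(\mathcal E_T,\ \tau<T,\ L_\tau\le e^\ell)\le e^\ell\mu(G_T^c)\le Ce^\ell T/K.$$

With Lemma 5, this gives $P(\tau<T)\le A^{-2}+Ce^\ell T/K+o(1)$.

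Finally, $|\sum_{t\le T}(a_t-e_t)|\le A\sqrt T$ with probability at least $1-A^{-2}$. When $\tau=T$, (8) and Cauchy–Schwarz give $|\sum_{t\le T}e_t|\le C(1+\sqrt B)\sqrt T$. The number of mistakes is $(T-\sum_{t\le T}a_t)/2$, and the lemma follows. □

### 9.7 Proof of Theorem 7

*Proof.* By Lemma 1(a), we may discard the event that some $z_t>Z$. We then apply Lemma 6 conditionally on the margins.

(a) Take $T=m$. Since $EB\le2m/K\to0$, whp $B\le1$. Take $A=\min\{m^{1/4},\sqrt{\log(K/m)}\}$. The failure probability in Lemma 6 tends to zero, and the deviation is $o(m)$.

(b) Take $T=\min\{m,\lfloor\eta'K\rfloor\}$, with $0<\eta'\le\min\{1,c_1\}$ to be chosen. If $m=O(K)$, then $EB\le2m/K=O(1)$. If the order is fixed in advance, then $EB\le2T/K\le2$. In either case there is a constant $B_0$, independent of $\eta'$, with $P(B>B_0)\le\varepsilon/4$.

Choose a constant $A$ with $2A^{-2}\le\varepsilon/4$. Then choose $\eta'$ so that the exponential term in Lemma 6 is at most $\varepsilon/4$ whenever $B\le B_0$. Since $T\to\infty$, for large $n$ there are at least $T/3$ mistakes with probability at least $1-\varepsilon$.

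(c) Take $T=\lfloor(1-\varepsilon/2)K\log\Lambda/\Lambda\rfloor$ and $A=(\log\Lambda)^{1/4}$. Then $T=o(K)$ and $\log(m/T)=(1+o(1))\Lambda$. By (A), $K/\Lambda\ge\log^2n$, so $\log\Lambda=o(T)$.

The order of decreasing margin maximizes $B$. So, by Lemma 1(b), whp every order has $B\le(2-\varepsilon+o(1))\log\Lambda$. The exponential term in Lemma 6 is then at most

$$\frac{C\log\Lambda}{\Lambda}\,\Lambda^{1-\varepsilon/2+o(1)}=o(1).$$

Also $A+\sqrt B=o(\sqrt T)$. Thus whp the first $T$ rounds contain $(1/2+o(1))T$ mistakes. □

### 9.8 Proof of Lemma 8

*Proof.* For the first claim, measure the votes relative to the truth. Before conditioning on the margin, the voters of weight 1 have sum $S=s+R_u$, and the others have an independent sum $R_{g-u}$. Put

$$\rho(x)=P(|x+R_{g-u}|=\Delta),\qquad p=P(|s+R_g|=\Delta).$$

The function $\rho$ is even. So, conditionally on the margin,

$$Ea_0=\sum_{x>0}\frac{\rho(x)}p\bigl(P(S=x)-P(S=-x)\bigr).$$

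Every term is nonnegative, because $R_u$ is symmetric and unimodal.

Our assumptions give $(\Delta\pm s)^2/g=z^2+o(1)$ and $\Delta^2/(g-u)=z^2+o(1)$. For $0<x\le\Delta$ with the parity of $S$, the local limit theorem therefore gives

$$\rho(x)\ge P(R_{g-u}=\Delta-x)\ge p/3.$$

Keeping only these terms and summing,

$$3Ea_0\ge P(-s<R_u\le s)-P(\Delta-s<R_u\le\Delta+s).$$

By Chebyshev's inequality and unimodality, the first probability is at least $c\min\{1,s/\sqrt v\}$. Unimodality also gives $P(R_u=x)\le1/x$ for $x>0$. So the second probability is at most $s/(\Delta-s)\le2s/\sqrt n$. This is negligible in comparison with the first, because $v=o(n)$ and $s=o(\sqrt n)$.

For the second claim, let $U$ be the sum of the oriented votes of the $u$ guessers. Given $y$, these votes are negatively correlated. So Lemma 1(c) gives $EU^2\le u+4u^2Z^2/n$. By symmetry,

$$Ea_i=\frac{E[\omega U]}u\le\frac{\sqrt{EU^2}}u\le u^{-1/2}+\frac{2Z}{\sqrt n}.\qquad\square$$

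### 9.9 Proof of Theorem 9

*Proof.* **Length of the stages.** There are $O(\log n)$ stages, and $b_k^{-2}\le C(1+n_k/s^2)$. Since $K/\Lambda\ge\log^2n$ and $\Lambda\to\infty$,

$$\sum_{k\ge1}T_k\le C\log^2n+\frac{CK\log\Lambda}{\Lambda^{1+\varepsilon}}=o(T_0).$$

So all stages end by round $2T_0<m$.

By Lemma 1, whp all $z_t\le Z$, and

$$z_t^2\ge(2-o(1))\Lambda\quad(t\le2T_0),\qquad z_t^2\le3\Lambda\quad(t\ge T_0).$$

Condition on such margins. The weights do not change within a stage. Given the earlier stages, each voter's score is therefore a sum of independent signs, and Hoeffding's inequality applies.

**Stage 0.** Here the output is the simple majority, so $Ea_{0t}=\beta_t$. By Lemma 1(c), the experts' expected score is at least

$$(1-o(1))T_0\sqrt{2\Lambda/K}\ge(1-o(1))\sqrt{2(1+3\varepsilon)T_0\log\Lambda}.$$

This exceeds $\theta_0$ by much more than $\sqrt{T_0}$, so the experts pass whp.

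A guesser's expected score is at most $2ZT_0/\sqrt n=o(\sqrt{T_0})$. She therefore passes with probability at most $\Lambda^{-1-2\varepsilon+o(1)}$. By Markov's inequality, whp at most $n_1$ guessers remain.

Each round of this stage is independently a mistake with probability at most $1/2$. So whp the stage contains at most $(1/2+o(1))T_0$ mistakes.

**Stage $k\ge1$.** Suppose that the experts and $u\le n_k$ guessers remain. Lemma 8 applies with $v=n_k$, because $n_kz_t^2\le3n\Lambda^{-\varepsilon}$. The experts thus fail with probability at most

$$e^{-b_k^2T_k/8}\le e^{-2k}\Lambda^{-2}.$$

If $u\le n_{k+1}$, then at most $n_{k+1}$ guessers remain after the stage. Otherwise $u>n_k/4\ge s/4$, and for large $n$ each remaining guesser has

$$Ea_{it}\le2/\sqrt{n_k}+2Z/\sqrt n\le b_k/4,$$

uniformly in $k$. She passes with probability at most $e^{-b_k^2T_k/32}\le e^{-2k}\Lambda^{-2}$. By Markov's inequality, more than $n_{k+1}=n_k/4$ guessers remain with probability at most $4e^{-2k}\Lambda^{-2}$.

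These failure probabilities sum to $O(\Lambda^{-2})=o(1)$. So whp the last stage leaves all $s$ experts and fewer than $s$ guessers, and every later answer is correct. The total number of mistakes is at most

$$\bigl(\tfrac12+o(1)\bigr)T_0+\sum_{k\ge1}T_k\le(1+4\varepsilon)\frac{K\log\Lambda}{2\Lambda}.\qquad\square$$
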